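# A SHORT CONVERGENCE PROOF FOR THE MULTIPLIER-PENALTY METHOD FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow (*Mathematical Programming 160, 2016, pp. 33–63*) studied an inexact multiplier-penalty method for finite-dimensional quasi-variational inequalities with a continuous operator and continuously differentiable constraints. For subproblem tolerances tending to zero, he showed that an accumulation point satisfies the KKT conditions in three situations: a) the extended Mangasarian-Fromovitz condition holds there; b) the penalty parameters are bounded and the unpenalized constraints satisfy the constant positive linear dependence condition (CPLD) there; c) the point is feasible and the full constraint system satisfies CPLD there. We obtain all three statements from one short, self-contained argument. The multipliers are allowed to converge in $[0,\infty]$, and their infinite components are then eliminated. Neither a separate feasibility analysis nor a reduction to linearly independent gradients is needed.

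**Key Words:** Quasi-variational inequalities; Augmented Lagrangian; Global convergence; Constraint qualifications; Extended-valued multipliers.

## 1 Introduction

Consider mappings $F:\mathbb{R}^n\to\mathbb{R}^n$, $g^P:\mathbb{R}^{2n}\to\mathbb{R}^m$ and $g^I:\mathbb{R}^n\to\mathbb{R}^l$, and put

$$K(x):=\{y\in\mathbb{R}^n \mid g^P(y,x)\le 0,\ g^I(y)\le 0\}.$$

The associated *quasi-variational inequality* (QVI) asks for a vector $x$ with

$$x\in K(x),\qquad F(x)^T(y-x)\ge 0\quad \forall y\in K(x). \tag{1}$$

Pang and Fukushima [10] proposed to penalize the parameterized constraints $g^P$, which turns (1) into a sequence of ordinary variational inequalities. They proved convergence under the extended Mangasarian-Fromovitz constraint qualification (EMFCQ). Kanzow [6] admitted inexact subproblem solutions and bounded penalty parameters. Following the work of Andreani et al. [1] on optimization problems, he also used the constant positive linear dependence condition (CPLD) of Qi and Wei [11]. His main result consists of three convergence theorems, [6, Thms. 3.2, 3.8, 3.10], each with its own proof.

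The closest later work is due to Kanzow and Steck, see [8] for generalized Nash equilibrium problems and [9] for QVIs. They settle feasibility by means of a secondary equilibrium problem and then pass to the limit in approximate KKT conditions. Bueno et al. [4, 5] continue this line with weaker constraint qualifications of the kind introduced in [2]. To recover the CPLD theorems from such results, one must still prove that CPLD implies the weaker condition.

This note gives a simpler proof of the three theorems of [6]. Instead of first asking whether the multipliers are bounded or whether the limit point is feasible, we take the limit of the multipliers in the compact interval $[0,\infty]$. A strictly satisfied constraint then receives the value $0$, and a violated one receives the value $\infty$. Hence the only thing left to do is to remove infinite components. This has the following advantages:

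- One argument covers all three theorems.
- Feasibility is read off from the finiteness of the final multiplier.
- No auxiliary result is used beyond the Bolzano-Weierstrass theorem.
- The nonnegativity of the subproblem multipliers, assumed in [6, Thms. 3.8, 3.10], never enters. (In [8], this assumption is removed by a truncation.)

The elementary steps are classical. Normalizing divergent multipliers is the standard way to exploit EMFCQ [6, 10]. The fact that bounded multipliers force feasibility appears in the proof of [6, Thm. 3.2], see also [7, Thm. 3.4]. Moving along a linear dependence until a coefficient vanishes is the step behind Carathéodory's lemma, cf. [3, Lem. 3.1], which is the usual tool for CPLD. Our contribution is to apply this step to divergent components only and to argue by descent on their number.

Section 2 fixes the terminology. Section 3 contains the algorithm, the theorem with its proof, and a comparison with earlier proofs. Section 4 concludes the note.

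*Notation:* We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Minima, maxima and inequalities of vectors are understood componentwise, and $\nabla_y g_i^P$ is the gradient with respect to the first argument. For an infinite set $L\subseteq\mathbb{N}$, the symbol $\to_L$ means componentwise convergence along $L$, where the limit $\infty$ is allowed.

## 2 Preliminaries

We work under the smoothness hypothesis of [6]. No convexity or monotonicity is required.

**Assumption 2.1** *The mapping $F$ is continuous, and the mappings $g^P$ and $g^I$ are continuously differentiable.*

It is convenient to number all $p:=m+l$ constraints consecutively. We write

$$\begin{aligned}
c_i(x)&:=g_i^P(x,x), & a_i(x)&:=\nabla_y g_i^P(x,x) && (i=1,\dots,m),\\
c_{m+j}(x)&:=g_j^I(x), & a_{m+j}(x)&:=\nabla g_j^I(x) && (j=1,\dots,l),
\end{aligned}$$

and denote by $A(x)$ the matrix with columns $a_1(x),\dots,a_p(x)$. Both $c$ and $A$ are continuous. A point $x$ is *feasible* if $x\in K(x)$, that is, if $c(x)\le 0$.

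**Definition 2.2** *A pair $(x,z)\in\mathbb{R}^n\times\mathbb{R}^p$ is a* KKT point *of the QVI if*

$$F(x)+A(x)z=0,\qquad z\ge 0,\quad c(x)\le 0,\quad z_ic_i(x)=0\ \ (i=1,\dots,p).$$

The constraint qualifications are expressed in the following terms.

**Definition 2.3** *Let $x^*\in\mathbb{R}^n$ and $S\subseteq\{1,\dots,p\}$.*

*(a) The vectors $a_i(x^*)$ $(i\in S)$ are* positively linearly dependent *if $\sum_{i\in S}v_ia_i(x^*)=0$ for some numbers $v_i\ge0$ that are not all zero. If no such numbers exist, they are* positively linearly independent.

*(b) The set $S$ satisfies* CPLD *at $x^*$ if, whenever $J\subseteq S$ and the vectors $a_i(x^*)$ $(i\in J)$ are positively linearly dependent, the vectors $a_i(x)$ $(i\in J)$ are linearly dependent for all $x$ near $x^*$.*

## 3 Algorithm and Convergence

We recall the method in Section 3.1, prove the convergence theorem in Section 3.2, and discuss the proof in Section 3.3.

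### 3.1 Statement of the Method

The following is [6, Alg. 3.1] in the present notation. We abbreviate

$$z^k:=(\lambda^k,\mu^k)\in\mathbb{R}^m\times\mathbb{R}^l,\qquad V_k:=\big\|\min\{-g^P(x^k,x^k),\lambda^k\}\big\|_\infty .$$

**Algorithm 3.1** (Multiplier-Penalty Method)

(S.0) Fix $u^{\max}\in\mathbb{R}^m$ with $u^{\max}\ge 0$, $\tau\in(0,1)$ and $\gamma>1$. Select $(x^0,z^0)$, $u^0\in[0,u^{\max}]$, $\varepsilon_0>0$, $\rho_0>0$, and put $k:=0$.

(S.1) Terminate if $(x^k,z^k)$ is a KKT point.

(S.2) Determine $x^{k+1}$ and $z^{k+1}=(\lambda^{k+1},\mu^{k+1})$ such that

$$\lambda^{k+1}=\max\{0,\,u^k+\rho_k g^P(x^{k+1},x^{k+1})\}, \tag{2}$$

$$\|F(x^{k+1})+A(x^{k+1})z^{k+1}\|_\infty\le\varepsilon_k, \tag{3}$$

$$z_i^{k+1}\ge-\varepsilon_k,\quad c_i(x^{k+1})\le\varepsilon_k,\quad |z_i^{k+1}c_i(x^{k+1})|\le\varepsilon_k\qquad\forall i>m. \tag{4}$$

(S.3) Put $\rho_{k+1}:=\rho_k$ if $V_{k+1}\le\tau V_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

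(S.4) Select $u^{k+1}\in[0,u^{\max}]$ and $\varepsilon_{k+1}\in[0,\varepsilon_k]$, increase $k$ by one, and return to (S.1).

Conditions (2)–(4) say precisely that $(x^{k+1},\mu^{k+1})$ is an $\varepsilon_k$-inexact KKT point of the penalized variational inequality in the sense of [6, Def. 2.6].

### 3.2 Convergence under EMFCQ and CPLD

Parts (a), (b) and (c) of the next result contain Theorems 3.2, 3.8 and 3.10 of [6], respectively.

**Theorem 3.2** *Suppose that Assumption 2.1 is satisfied and that Algorithm 3.1 produces an infinite sequence $\{(x^k,z^k)\}$ with $\varepsilon_k\downarrow0$. For an accumulation point $x^*$ of $\{x^k\}$, put*

$$\alpha:=\{i\le m\mid c_i(x^*)\ge0\},\qquad \beta:=\{i>m\mid c_i(x^*)=0\},$$

*and assume one of the following conditions:*

*(a) The vectors $a_i(x^*)$ $(i\in\alpha\cup\beta)$ are positively linearly independent (EMFCQ).*

*(b) The sequence $\{\rho_k\}$ is bounded, and $\beta$ satisfies CPLD at $x^*$.*

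*(c) The point $x^*$ is feasible, and $\alpha\cup\beta$ satisfies CPLD at $x^*$.*

*Then $(x^*,z^*)$ is a KKT point of the QVI for some $z^*\in\mathbb{R}^p$.*

**Proof:** Put $S:=\beta$ if we work under (b), and $S:=\alpha\cup\beta$ otherwise. Let $M$ be the set of all $w\in[0,\infty]^p$ with the following two properties. First, there are an infinite set $L\subseteq\mathbb{N}$ and vectors $w^k\in\mathbb{R}^p$ with

$$x^k\to_L x^*,\qquad w^k\to_L w,\qquad A(x^k)w^k\to_L-F(x^*). \tag{5}$$

Second,

$$w_i=0\ \text{ if } c_i(x^*)<0,\qquad w_i=\infty\ \text{ if } c_i(x^*)>0,\qquad w_i<\infty\ \text{ if } i\notin S. \tag{6}$$

If $w\in M$ is finite, then (5) gives $F(x^*)+A(x^*)w=0$, and (6) gives feasibility and complementarity. Thus $(x^*,w)$ is a KKT point. The following two steps therefore prove the theorem.

*Step 1: The set $M$ is nonempty.* Since $z_i^{k+1}\ge-\varepsilon_k$ for all $i$, we can choose $L$ such that $x^k\to_Lx^*$ and $z^k\to_L w$ for some $w\in[0,\infty]^p$. By (3), property (5) holds with $w^k:=z^k$. We check (6) for each index $i$.

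- Let $i>m$. By (4), either $i\in\beta\subseteq S$, or else $c_i(x^*)<0$ and $w_i=0$.
- Let $i\le m$, with $\{\rho_k\}$ bounded. Then $w_i<\infty$ by (2). The test in (S.3) fails only finitely often, so $V_k\to0$ and hence $\min\{-c_i(x^*),w_i\}=0$.
- Let $i\le m$, with $\rho_k\to\infty$. As $\{u^k\}$ is bounded, (2) yields the first two rules in (6). The third follows from the first, because (b) is excluded and so $\alpha\subseteq S$.

*Step 2: If $w\in M$ has an infinite component, then some $\hat w\in M$ has fewer infinite components.* Take $L$ and $w^k$ as in (5), so that $\|w^k\|\to_L\infty$. Let $v$ be an accumulation point of $w^k/\|w^k\|$ along $L$, and put $J:=\{i\mid v_i\ne0\}$. Then

$$\|v\|=1,\qquad v\ge0,\qquad A(x^*)v=0,\qquad w_i=\infty\quad\forall i\in J.$$

Thus the vectors $a_i(x^*)$ $(i\in J)$ are positively linearly dependent, and $J\subseteq S$ by (6). Under (a) this is impossible, so there is nothing to prove.

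Under (b) or (c), we have $c_i(x^*)=0$ for all $i\in S$. Hence (6) places no restriction on the components in $J$. For large $k\in L$, we have $w_i^k>0$ $(i\in J)$, and CPLD provides a vector $d^k\neq0$ that vanishes outside $J$ and satisfies $A(x^k)d^k=0$. After a change of sign, if necessary, $d^k$ has a positive entry. Define

$$\hat w^k:=w^k-t_kd^k,\qquad t_k:=\min\{w_i^k/d_i^k\mid d_i^k>0\}>0 .$$

Then

$$A(x^k)\hat w^k=A(x^k)w^k,\qquad \hat w_i^k=w_i^k\quad(i\notin J),\qquad \min_{i\in J}\hat w_i^k=0 .$$

A subsequence of $\{\hat w^k\}$ therefore converges to some $\hat w\in[0,\infty]^p$ that has property (5), agrees with $w$ outside $J$, and satisfies $\min_{i\in J}\hat w_i=0$. Consequently $\hat w\in M$. Since $w_i=\infty$ for all $i\in J$, the vector $\hat w$ has fewer infinite components than $w$. $\square$

The same proof gives the information on the computed multipliers that is noted at the end of [6, Sec. 3.3].

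**Corollary 3.3** *In the situation of Theorem 3.2 (a), let $x^k\to_Lx^*$. Then $\{z^k\}_{k\in L}$ is bounded, and $(x^*,z^*)$ is a KKT point for each of its accumulation points $z^*$.*

**Proof:** By Step 1, every accumulation point of $\{z^k\}_{k\in L}$ in $[-\infty,\infty]^p$ belongs to $M$. By the first paragraph of Step 2, all elements of $M$ are finite under (a). $\square$

### 3.3 Discussion

The second paragraph of Step 2 cannot be replaced by a proof that the computed multipliers are bounded. The next example shows this for affine constraints and exactly solved subproblems.

**Example 3.4** Let $n=m=2$, $l=0$, and

$$F(x):=(-1,0)^T,\qquad g_1^P(y,x):=y_1+x_2,\qquad g_2^P(y,x):=-y_1+x_2 .$$

Take $x^0=0$, $\lambda^0=0$, $\rho_0=1$, $\gamma=4$, $\tau=1/4$, and $u^k=0$ for all $k$. If $\rho_k=4^k$, then

$$x^{k+1}:=\big(\tfrac12 4^{-k},\,2^{-k}\big)^T,\qquad \lambda^{k+1}:=\big(2^k+\tfrac12,\ 2^k-\tfrac12\big)^T$$

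satisfy (S.2) with zero residual. We have $V_0=0$ and $V_{k+1}=2^{-k}+\frac12 4^{-k}>V_k/4$, so $\rho_k=4^k$ holds for all $k$ by induction. The method never terminates, since $F(x^0)+A(x^0)\lambda^0\ne0$ and all later iterates are infeasible.

The limit $x^*=0$ satisfies (c), because it is feasible and the vectors $a_i$ are constant. Step 1 yields $w=(\infty,\infty)^T$. One application of Step 2, with $d^k=(1,1)^T$, produces the KKT multiplier $\hat w=(1,0)^T$. $\Diamond$

We now compare the proof with the earlier ones. The analysis in [6] invokes the normalization argument four times. It also needs a feasibility lemma, auxiliary sequences from which the inactive constraints have been deleted, and Carathéodory's lemma, which is quoted without proof.

The more modular scheme of Kanzow and Steck, as presented in [8], reaches the counterparts of Theorem 3.2 and Corollary 3.3 through five results:

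1. Under CPLD, limits of approximate KKT sequences are KKT points [8, Thm. 6]. Here one truncates the multipliers, deletes the inactive terms, applies Carathéodory's lemma, makes the resulting index set constant, and normalizes.
2. Under CPLD for the unpenalized constraints, accumulation points are KKT points of a secondary feasibility problem.
3. Under EMFCQ, KKT points of the secondary problem are feasible.
4. Iterates that converge to a feasible point form an approximate KKT sequence.
5. Under the Mangasarian-Fromovitz condition, the multipliers of such a sequence are bounded [8, Thm. 7]. This takes a second normalization.

Step 1 corresponds to item 4, but does not presuppose feasibility. Items 2 and 3 are not needed, because a violated constraint is recorded in (6) as an infinite component. Step 2 replaces items 1 and 5 together with Carathéodory's lemma and its proof. It changes only components that tend to $+\infty$. These are eventually positive and belong to active constraints, which is why no truncation or deletion is necessary.

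## 4 Final Remarks

We have derived the EMFCQ and CPLD convergence theorems of [6] from a single descent on the number of infinite multiplier components. Of Assumption 2.1, only the continuity of $F$, $c$ and $A$ was used, and it played no role that the columns of $A$ are gradients. The papers [4, 5, 8, 9] contain further results that Theorem 3.2 does not cover, notably descriptions of infeasible accumulation points and convergence under conditions weaker than CPLD. It would be interesting to see whether extended-valued multipliers shorten those proofs as well.
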